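# HIERARCHICAL VARIATIONAL INEQUALITIES FOR DEMIMETRIC MAPPINGS WITH UNKNOWN SCALAR OR OPERATOR COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone Lipschitz variational inequality in a Hilbert space over the common fixed points of finitely many generalized demimetric mappings with demiclosed residuals. Eslamian's inertial method for this problem uses the sign of every demimetric constant and a bound on its size. We obtain strong convergence without either, using finitely many additional evaluations in the whole run. We then replace each constant by an unknown element of a given norm-closed space $\mathcal Z$ of bounded operators containing the identity. We prove that a single deterministic method solves all such problems if and only if the unit ball of $\mathcal Z$ maps each vector to a relatively compact set. Applications to triple hierarchical and split feasibility problems are given.

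**Keywords.** Hierarchical variational inequality; Generalized demimetric mappings; Unknown orientation; Operator coefficients; Split feasibility problem.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space. Given an operator $F:\mathcal H\to\mathcal H$ and a nonempty closed convex set $\Omega$, we write $VI(\Omega,F)$ for the set of points $x^*\in\Omega$ with
$$\langle Fx^*,y-x^*\rangle\ge0,\quad\forall y\in\Omega .$$
The problem is called hierarchical when $\Omega$ is accessible only as the common fixed point set of mappings $T_1,\dots,T_m$.

For strongly monotone Lipschitz $F$, the basic tool is Yamada's hybrid steepest descent method [1]. It was carried over from nonexpansive to quasi-nonexpansive mappings in [2], and demicontractive mappings are treated in [3, 4]. General strong convergence theorems for sequences of cutters and of strongly quasi-nonexpansive operators appear in [5, 6]. In all these works it is known in advance that $Tx-x$ points towards the fixed points. The following class of Kawasaki and Takahashi [7] also permits the opposite orientation.

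**Definition 1.1.** Let $\zeta\ne0$. A mapping $T:\mathcal H\to\mathcal H$ with $Fix(T)\neq\emptyset$ is *$\zeta$-generalized demimetric* if $\zeta\langle x-p,x-Tx\rangle\ge\|x-Tx\|^2$ whenever $x\in\mathcal H$ and $p\in Fix(T)$.

Eslamian [8, Theorem 3.1] proved strong convergence of an inertial hybrid steepest descent method for two finite families of such mappings. The method multiplies each residual by the sign of $\zeta$ and by a step smaller than $2/|\zeta|$, so it needs information that does not come with the values of the mappings. Vanishing steps are a standard way to dispense with the size of $\zeta$. The sign is harder: in infinite dimensions no terminating deterministic procedure can find it (Proposition 3.1).

We remove the need for this information, and we determine how far the unknown coefficient can be generalized.

**Definition 1.2.** Let $\mathcal Z$ be a norm-closed linear space of bounded linear operators on $\mathcal H$ with $I\in\mathcal Z$. A mapping $T$ with $Fix(T)\ne\emptyset$ is *$\mathcal Z$-demimetric* if, for some $Z\in\mathcal Z$,
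$$\langle x-p,Z(x-Tx)\rangle\ge\|x-Tx\|^2,\quad\forall x\in\mathcal H,\ p\in Fix(T).\tag{1.1}$$
It is *pointwise $\mathcal Z$-demimetric* if (1.1) holds with $Z=Z_x\in\mathcal Z$ depending on $x$, where $\|Z_x\|$ is bounded on bounded sets.

The choice $\mathcal Z=\mathbb RI$ gives Definition 1.1. Larger spaces admit new mappings, such as $T(x_1,x_2)=(0,2x_2)$ with $Z=\operatorname{diag}(1,-1)$, and mappings that are quasi-nonexpansive for another equivalent inner product. If $Z$ were known, one could pass to the generalized demimetric mapping $I-Z(I-T)$. Here only $\mathcal Z$ is known.

Under the assumptions of [8] on $F$, on demiclosedness and on the existence of a common fixed point, we prove two results.

- Theorem 3.1 shows that the iteration of [8] can learn all the signs while it runs. It needs no constant of the problem and makes only finitely many additional evaluations.
- Theorem 3.2 characterizes the spaces $\mathcal Z$ for which a convergent deterministic method exists. For example, the unknown coefficient may be any bounded sequence of weights on $\ell^2$, but not an arbitrary bounded weight function on $L^2[0,1]$. The method in this theorem is an exhaustive search, and we make no claim of efficiency for it.

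We know of no earlier result of either kind. Several of our tools have precedents. The unknown sign is analogous to the unknown control direction studied by Nussbaum [9], and revising a guess when a monitored quantity grows is an idea from switching control [10]. The proof of Theorem 3.2 uses Polyak's alternation of feasibility and objective steps [11], selection by a symmetric game as in [12], and a resisting oracle in the spirit of [13, 14].

## 2. PRELIMINARIES

The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence, and $P_C$ is the metric projection onto $C$. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. We put $R_i=I-T_i$ and use the following assumption.

**(A)** Each $R_i$ is demiclosed at zero, $\Omega=\bigcap_{i=1}^mFix(T_i)\neq\emptyset$, and $F$ is $l$-Lipschitz and $\delta$-strongly monotone for some $l,\delta>0$.

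If $T$ is pointwise $\mathcal Z$-demimetric, then $Fix(T)$ is exactly the set of points $p$ that satisfy the inequality in (1.1) for all $x$, as one sees by taking $x=p$. It is therefore closed and convex. Hence, under (A), $VI(\Omega,F)$ consists of one point [15], which we always denote by $x^*$.

**Definition 2.1.** A *method* is a deterministic rule that successively asks for values of $T_1,\dots,T_m$ and $F$ at points of its choice and produces outputs $x_1,x_2,\dots$, each after finitely many questions. The questions and outputs may depend in any way on $\mathcal H$, $\mathcal Z$, $m$ and the earlier answers, but on nothing else.

**Lemma 2.1.** *Let $T_1,\dots,T_m$ be pointwise $\mathcal Z$-demimetric and assume (A). For each $\varepsilon>0$ there is $K>0$ such that, for all $z,q_1,\dots,q_m\in\mathcal H$,*
$$\langle Fx^*,x^*-z\rangle\le\varepsilon+\frac\delta4\|z-x^*\|^2+K\sum_{i=1}^m\big(\|q_i-z\|^2+\|R_iq_i\|^2\big).$$

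*Proof.* Suppose that, for each $j\in\mathbb N$, the inequality with $K=j$ fails at points $z_j,q_{1,j},\dots,q_{m,j}$. Then $\|z_j-x^*\|\le4\|Fx^*\|/\delta$, and consequently $q_{i,j}-z_j\to0$ and $R_iq_{i,j}\to0$. By demiclosedness, a weak cluster point $p$ of $\{z_j\}$ belongs to $\Omega$. It also satisfies $\langle Fx^*,x^*-p\rangle\ge\varepsilon$, which contradicts $x^*\in VI(\Omega,F)$. $\square$

Next we describe a *sign test* for a single mapping $T$. Let $R=I-T$, and let $u$ be a point with $Ru\ne0$, called the *anchor*. For $s=\pm1$, set
$$H^s=\{v:s\langle u-v,Ru\rangle\ge0\},\qquad v_1^s=u,\qquad h_j=j^{-3/4},$$
and, with the convention $0/0=0$,
$$v_{j+1}^s=P_{H^s}\Big(v_j^s-sh_j\frac{Rv_j^s}{\|Rv_j^s\|}\Big),\qquad G_j^s=\max_{t\le j}\|v_t^s-u\|+\sum_{t\le j}h_t\|Rv_t^s\|.$$
The *verdict* of step $j$ is $+1$ if $G_j^{+1}\le G_j^{-1}$, and $-1$ otherwise. One step costs at most two evaluations of $T$.

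**Lemma 2.2.** *If $T$ is $\zeta$-generalized demimetric and $R$ is demiclosed at zero, then all but finitely many verdicts equal $\sigma=\operatorname{sign}\zeta$.*

*Proof.* Every $p\in Fix(T)$ satisfies $\sigma\langle u-p,Ru\rangle>0$, so $p\in H^\sigma\setminus H^{-\sigma}$. Fix such a point. Definition 1.1 gives
$$\|v_{j+1}^\sigma-p\|^2\le\|v_j^\sigma-p\|^2-\frac{2h_j}{|\zeta|}\|Rv_j^\sigma\|+h_j^2 .$$
Put $D=(\|u-p\|^2+3)^{1/2}$. Since $\sum h_j^2<3$, summation yields $G_j^\sigma\le B:=2D+|\zeta|D^2/2$ for all $j$.

The set $\{v\in H^{-\sigma}:\|v-u\|\le B\}$ is weakly compact and contains no fixed point. By demiclosedness, $\|Rv\|\ge\kappa$ on this set for some $\kappa>0$. Thus $G_j^{-\sigma}\le B$ implies $\kappa j^{1/4}\le\kappa\sum_{t\le j}h_t\le B$. The verdict is therefore $\sigma$ whenever $j>(B/\kappa)^4$. $\square$

**Lemma 2.3.** *Let $\|e\|=1$, and suppose that $\{Ze:Z\in\mathcal Z,\ \|Z\|\le1\}$ is not relatively compact. Then there is $C_0>0$ such that, for each finite-dimensional subspace $V\subset\mathcal H$, some $Z\in\mathcal Z$ satisfies $\|Z\|\le C_0$, $\|Ze\|=1$ and $Ze\perp V$.*

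*Proof.* Choose $\rho>0$ and a sequence $\{Z_j\}$ in the unit ball of $\mathcal Z$ with $\|Z_ie-Z_je\|\ge\rho$ for $i\ne j$. The linear map $LZ=P_VZe$ has finite-dimensional range, so it has a bounded linear right inverse $S:L(\mathcal Z)\to\mathcal Z$. Since $\{LZ_j\}$ has a Cauchy subsequence, there are $i\ne j$ with $\|SL(Z_i-Z_j)\|\le\rho/2$.

Put $W=Z_i-Z_j-SL(Z_i-Z_j)$. Then $We\perp V$, $\|We\|\ge\rho/2$ and $\|W\|\le2+\rho/2$. Take $Z=W/\|We\|$ and $C_0=1+4/\rho$. $\square$

## 3. THE ALGORITHMS AND THEIR CONVERGENCE ANALYSIS

We begin with scalar coefficients. The two families of [8] are indexed here by nonempty sets $J_1,J_2$ that partition $\{1,\dots,m\}$.

**Theorem 3.1.** *Let $T_i$ be $\zeta_i$-generalized demimetric for $i=1,\dots,m$, and assume (A). Starting from arbitrary $x_0,x_1\in\mathcal H$ and arbitrary signs $s_1^{(i)}\in\{-1,1\}$, define*
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
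y_n=w_n-\sum_{i\in J_1}a_is_n^{(i)}\theta_n^{(i)}R_iw_n,\\
z_n=y_n-\sum_{i\in J_2}a_is_n^{(i)}\theta_n^{(i)}R_iy_n,\\
x_{n+1}=z_n-\beta_nFz_n .
\end{cases}\tag{3.1}$$
*Write $q_n^{(i)}=w_n$ for $i\in J_1$ and $q_n^{(i)}=y_n$ for $i\in J_2$, and put $d_n=\sum_i\|R_iq_n^{(i)}\|^2$ and $\theta_n=\min_i\theta_n^{(i)}$. After step $n$, update the signs as follows.*

1. *If $T_i$ has no anchor yet and $R_iq_n^{(i)}\ne0$, give it the anchor $u_i=q_n^{(i)}$.*
2. *Call $n$ a violation if $s_n^{(i)}\langle u_i-w_n,R_iu_i\rangle<0$ for some anchored $T_i$. Let $c_n$ be the number of violations up to $n$, and put*
$$\Lambda_n=c_n+\|w_n\|+\frac{\sum_{j\le n}\theta_jd_j}{1+\sum_{j\le n}\beta_j}.$$
3. *If $\Lambda_n$ exceeds the number of test rounds held so far, hold a test round: advance the sign test of each anchored $T_i$ by one step, and let $s_{n+1}^{(i)}$ be its verdict. In all other cases, $s_{n+1}^{(i)}=s_n^{(i)}$.*

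*Suppose that the parameters satisfy the following conditions:*

- *(i) $\beta_n>0$, $\sum_n\beta_n=\infty$ and $\beta_n/\theta_n\to0$;*
- *(ii) $a_i>0$ and $\sum_{i\in J_1}a_i=\sum_{i\in J_2}a_i=1$;*
- *(iii) $\theta_n^{(i)}>0$ and $\limsup_n\theta_n^{(i)}<2/|\zeta_i|$;*
- *(iv) $\alpha_n\ge0$ and $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$, where $\varepsilon_n/\beta_n\to0$.*

*Then only finitely many test rounds are held, $s_n^{(i)}=\operatorname{sign}\zeta_i$ eventually for each anchored $T_i$, and $x_n\to x^*$. In particular, this holds for the choice*
$$\theta_n^{(i)}=\frac1{\log(n+2)},\qquad\beta_n=\frac1n,\qquad\varepsilon_n=\frac1{n^2},\tag{3.2}$$
*which uses no information on $\zeta_1,\dots,\zeta_m$, $l$ or $\delta$.*

*Proof.* Put $\sigma_i=\operatorname{sign}\zeta_i$. By (i) and (iii), the steps $\theta_n^{(i)}$ are bounded and $\beta_n\to0$. A mapping that never receives an anchor has $R_iq_n^{(i)}=0$ for all $n$, so its sign has no effect. We call the run *eventually correct* if $s_n^{(i)}=\sigma_i$ for all large $n$ and every $T_i$ that receives an anchor.

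**Step 1.** *If the run is eventually correct, then $x_n\to x^*$ and $\{\Lambda_n\}$ is bounded.*

For $x\in\mathcal H$ and $\theta>0$, Definition 1.1 gives
$$\|x-\sigma_i\theta R_ix-x^*\|^2\le\|x-x^*\|^2-\theta\Big(\frac2{|\zeta_i|}-\theta\Big)\|R_ix\|^2 .$$
As in [8], we apply this in both stages of (3.1) and use the convexity of $\|\cdot\|^2$. By (ii) and (iii), there is $c>0$ such that, for large $n$,
$$\|z_n-x^*\|^2\le\|w_n-x^*\|^2-c\theta_nd_n.\tag{3.3}$$
Strong monotonicity and Lipschitz continuity of $F$ give
$$\|x_{n+1}-x^*\|^2\le(1-2\delta\beta_n+2l^2\beta_n^2)\|z_n-x^*\|^2+2\beta_n\langle Fx^*,x^*-z_n\rangle+2\beta_n^2\|Fx^*\|^2 .$$

Fix $\varepsilon>0$. Since the steps are bounded, $\|q_n^{(i)}-z_n\|^2$ is at most a constant multiple of $d_n$. Lemma 2.1 thus provides $K'>0$ such that, for large $n$,
$$\|x_{n+1}-x^*\|^2\le(1-\delta\beta_n)\|z_n-x^*\|^2+3\varepsilon\beta_n+K'\beta_nd_n.\tag{3.4}$$
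By (iv),
$$\|w_n-x^*\|^2\le(1+\varepsilon_n)\|x_n-x^*\|^2+\varepsilon_n+\varepsilon_n^2.\tag{3.5}$$
For large $n$ we have $\delta\beta_n\le\frac12$, $K'\beta_n\le c\theta_n/4$, $\varepsilon_n\le\delta\beta_n/2$ and $\varepsilon_n+\varepsilon_n^2\le\varepsilon\beta_n$. Hence (3.3)–(3.5) yield
$$\|x_{n+1}-x^*\|^2\le\Big(1-\frac{\delta\beta_n}2\Big)\|x_n-x^*\|^2-\frac c4\theta_nd_n+4\varepsilon\beta_n.\tag{3.6}$$
Since $\sum\beta_n=\infty$, it follows that $\limsup_n\|x_n-x^*\|^2\le8\varepsilon/\delta$. As $\varepsilon$ is arbitrary, $x_n\to x^*$, and so $w_n\to x^*$.

Summing (3.6) with $\varepsilon=1$ shows that the last term of $\Lambda_n$ is bounded. For each anchored $T_i$,
$$\sigma_i\langle u_i-w_n,R_iu_i\rangle\to\sigma_i\langle u_i-x^*,R_iu_i\rangle\ge\|R_iu_i\|^2/|\zeta_i|>0 .$$
Thus there are finitely many violations, and $\{\Lambda_n\}$ is bounded.

**Step 2.** *There are finitely many test rounds.*

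Otherwise the test of each anchored mapping advances infinitely often, and the run is eventually correct by Lemma 2.2. Step 1 then shows that $\{\Lambda_n\}$ is bounded. But rule 3 permits at most $1+\sup_n\Lambda_n$ rounds, a contradiction.

**Step 3.** *The run is eventually correct.*

By Step 2, each $s_n^{(i)}$ is eventually a constant $s^{(i)}$, and $\{\Lambda_n\}$ is bounded by rule 3. In particular $\{w_n\}$ and $\{c_n\}$ are bounded. Hence, for every anchored $T_i$ and all large $n$,
$$s^{(i)}\langle u_i-w_n,R_iu_i\rangle\ge0.\tag{3.7}$$
Condition (i) gives $\sum\theta_n=\infty$ and
$$\sum_{j\le n}\theta_jd_j=O\Big(1+\sum_{j\le n}\beta_j\Big)=o\Big(\sum_{j\le n}\theta_j\Big),$$
so $\liminf_nd_n=0$.

Choose a subsequence along which $d_n\to0$ and $w_n\rightharpoonup p$. Along it $y_n-w_n\to0$, so demiclosedness gives $p\in\Omega$. By (3.7), $s^{(i)}\langle u_i-p,R_iu_i\rangle\ge0$, whereas $\sigma_i\langle u_i-p,R_iu_i\rangle>0$ by Definition 1.1. Therefore $s^{(i)}=\sigma_i$, and Step 1 completes the proof. $\square$

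The algorithm stores $O(m)$ vectors, and a test round costs at most $2m$ evaluations. Each mapping is tested separately, so the $2^m$ sign patterns are never enumerated.

**Remark 3.1.** When the correct signs are supplied and the steps are bounded away from zero, Step 1 recovers [8, Theorem 3.1], whose $\gamma\beta_n$ is our $\beta_n$. The upper bound is printed there as $\theta_n^{(i)}<2/|\zeta_i|$, but the proof uses the uniform gap in (iii), and the statement can fail without it.

To see this, take $\mathcal H=\mathbb R$, $T_1=-I$ (so $\zeta_1=2$), $T_2=I$, $Fx=x-1$, $\alpha_n=0$ and $\theta_n^{(1)}=1-2^{-n}$. Let $\beta_n=(n+1)^{-1}$ for even $n$ and $\beta_n=(n+1)^{-2}$ for odd $n$. The bounded sequence $\xi_n=(-1)^{n+1}x_n$ satisfies $\xi_{n+1}-1=(1-\beta_n)(\xi_n-1)$ up to absolutely summable errors. Thus $|x_n|\to1$, although $x^*=0$.

The signs cannot be found by a preliminary computation, even when $|\zeta|$ is known.

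**Proposition 3.1.** *Let $\dim\mathcal H=\infty$. No deterministic procedure stops after finitely many evaluations of $T$ and returns $\zeta$ for every $\zeta$-generalized demimetric mapping $T\ne I$ with $\zeta\in\{-1,1\}$ and $I-T$ demiclosed at zero.*

*Proof.* Suppose that such a procedure exists. When it asks about its $j$-th distinct point $v_j$, choose a unit vector $f_j$ orthogonal to $v_1,\dots,v_j,f_1,\dots,f_{j-1}$, and answer
$$Tv_j=p_j:=\sum_{t\le j}2^{-t}f_t .$$
If only finitely many points occur, extend $\{f_j\}$ to an orthonormal sequence by vectors orthogonal to all of them. Put $p=\sum_t2^{-t}f_t$, and set $Tx=p$ at all other points.

Let $r_j=v_j-p_j$. Then $\langle r_j,f_j\rangle=-2^{-j}$ and $p-p_j\perp r_j$. It follows that $Fix(T)=\{p\}$ and that, for all $x$,
$$\langle x-p,x-Tx\rangle=\|x-Tx\|^2,\qquad\|x-p\|\le2\|x-Tx\| .$$
So $T$ belongs to the stated class with $\zeta=1$. The procedure must therefore stop after some points $v_1,\dots,v_n$ and return $1$.

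The vectors $r_1,\dots,r_n$ are linearly independent, because $f_j\perp r_t$ for $t<j$. Hence there is $p'$ with $\langle p'-v_j,r_j\rangle=\|r_j\|^2$ for all $j\le n$. Define $T'v_j=p_j$ for $j\le n$, and $T'x=2x-p'$ elsewhere. Then $Fix(T')=\{p'\}$, the mapping $T'$ is $(-1)$-generalized demimetric, and $x_k-T'x_k\to0$ forces $x_k\to p'$. The procedure returns $1$ for $T'$ as well, a contradiction. $\square$

We now turn to operator coefficients.

**Theorem 3.2.** *Let $\mathcal Z$ be a norm-closed linear space of bounded operators on $\mathcal H$ containing $I$. The following statements are equivalent.*

- *(a) For every $v\in\mathcal H$, the set $\{Zv:Z\in\mathcal Z,\ \|Z\|\le1\}$ is relatively compact.*
- *(b) There is a method whose outputs converge strongly to $x^*$ for every problem that satisfies (A) and has pointwise $\mathcal Z$-demimetric mappings $T_1,\dots,T_m$.*
- *(c) There is a method whose outputs converge weakly to $x^*$ for every problem that satisfies (A) and in which $m=2$, $T_1$ is bounded, linear and $\mathcal Z$-demimetric, and $T_2$ is a metric projection.*

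*Proof.* Metric projections satisfy (1.1) with $Z=I$, so (b) implies (c).

**(a) implies (b).** For every $n\in\mathbb N$ and every unit vector $v$, fix a finite subset $D_n(v)$ of $\{Zv:Z\in\mathcal Z,\ \|Z\|\le n\}$ that is a $1/(2n^2)$-net of this set. Put $\rho(x)=\max_i\|R_ix\|$.

To compute the $n$-th output, build a tree of depth $n^5$ with root $0$, according to two rules.

- If $\rho(x)\le1/n$, the node $x$ has the single child $x-Fx/n$.
- Otherwise, take the first $i$ with $\|R_ix\|=\rho(x)$ and put $v=R_ix/\|R_ix\|$. The children of $x$ are the points $x-d/(2n^3)$ with $d\in D_n(v)$.

Let $Y_n$ be the finite set of nodes with $\rho(x)\le1/n$. If it is empty, output $x_n=0$. Otherwise consider the matrix $\big(\langle Fx+Fy,x-y\rangle\big)_{x,y\in Y_n}$. It is skew-symmetric, so the minimax theorem provides a probability vector $\mu_n$ on $Y_n$ with
$$\sum_{x\in Y_n}\mu_n(x)\langle Fx+Fy,x-y\rangle\le0,\quad\forall y\in Y_n.\tag{3.8}$$
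Take the one of least Euclidean norm, and output $x_n=\sum_x\mu_n(x)\,x$.

*We first show that $\operatorname{dist}(x^*,Y_n)\to0$.* Fix $\eta>0$, and let $B=\{x:\|x-x^*\|\le\|x^*\|\}$. We claim that the following holds for all large $n$. If a node $x\in B$ of depth less than $n^5$ satisfies $\rho(x)>1/n$ or $\|x-x^*\|\ge\eta$, then it has a child $x'$ with
$$\|x'-x^*\|^2\le\|x-x^*\|^2-\frac1{4n^4}.\tag{3.9}$$

Let $n$ exceed $\|x^*\|$ and the norms of all the coefficients $Z_x$, $x\in B$, of the $m$ mappings. Suppose that $\rho(x)>1/n$, and let $Z_x$ be the coefficient of the selected mapping. By (1.1), $\langle x-x^*,Z_xv\rangle>1/n$. Choose $d\in D_n(v)$ within distance $1/(2n^2)$ of $Z_xv$. Then $\langle x-x^*,d\rangle\ge1/(2n)$ and $\|d\|\le n$, so
$$\Big\|x-\frac d{2n^3}-x^*\Big\|^2\le\|x-x^*\|^2-\frac1{2n^4}+\frac1{4n^4},$$
which is (3.9).

Suppose next that $\rho(x)\le1/n$ and $\|x-x^*\|\ge\eta$. Apply Lemma 2.1 with $\varepsilon=\delta\eta^2/8$ and $q_i=z=x$. Once $Km/n^2\le\delta\eta^2/8$, it gives
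$$\langle Fx,x-x^*\rangle\ge\frac{3\delta}4\|x-x^*\|^2-\frac{\delta\eta^2}4\ge\frac\delta2\|x-x^*\|^2 .$$
Also $\|Fx\|\le L\|x-x^*\|$, where $L=l+\|Fx^*\|/\eta$. For $n\ge2L^2/\delta$ we obtain
$$\|x-Fx/n-x^*\|^2\le\Big(1-\frac\delta n+\frac{L^2}{n^2}\Big)\|x-x^*\|^2\le\|x-x^*\|^2-\frac{\delta\eta^2}{2n}.$$
This implies (3.9) for large $n$, and the claim is proved.

If $Y_n$ contained no point within distance $\eta$ of $x^*$, the claim would give a path of length $n^5$ from the root, staying in $B$, along which (3.9) holds at every step. This is impossible for $n>4\|x^*\|^2$. Hence, for large $n$, there are points $p_n\in Y_n$ with $p_n\to x^*$.

*We now show that $x_n\to x^*$.* Strong monotonicity gives
$$\langle Fx+Fy,x-y\rangle\ge\delta\|x-y\|^2+2\langle Fy,x-y\rangle .$$
Put $U_n=\sum_x\mu_n(x)\|x-p_n\|^2$. Taking $y=p_n$ in (3.8), we get
$$\delta U_n\le2\langle Fp_n,p_n-x_n\rangle\le2\|Fp_n\|\sqrt{U_n}.\tag{3.10}$$
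Thus $\{U_n\}$ and $\{x_n\}$ are bounded, and
$$W_n:=\sum_x\mu_n(x)\|x-x^*\|^2=U_n+o(1).$$
Given $\varepsilon>0$, average the inequality of Lemma 2.1, with $q_i=z=x$, with respect to $\mu_n$. Together with (3.10), this gives
$$\delta W_n\le2\langle Fx^*,x^*-x_n\rangle+o(1)\le2\varepsilon+\frac\delta2W_n+\frac{2Km}{n^2}+o(1).$$
Since $\varepsilon$ is arbitrary, $W_n\to0$. Finally $\|x_n-x^*\|^2\le W_n$, so $x_n\to x^*$.

**(c) implies (a).** Suppose that (a) fails at a unit vector $e$, and let $C_0$ be given by Lemma 2.3. Put
$$C=\{te+y:y\perp e,\ \|y\|\le t\},\qquad T_2=P_C,\qquad Fx=x-e .$$
For a vector $b=Ze$ with $Z\in\mathcal Z$, $b\perp e$ and $\|b\|\le1$, let *problem $b$* be the problem with
$$T_1x=x-\langle e-b,x\rangle e.\tag{3.11}$$
The fixed point set of $T_1$ is $(e-b)^\perp$. For $p$ in this set,
$$\langle x-p,(I-Z)R_1x\rangle=\langle e-b,x\rangle^2=\|R_1x\|^2 ,$$
so $T_1$ is $\mathcal Z$-demimetric. Both residuals are demiclosed at zero and $0\in\Omega$. Hence problem $b$ belongs to the class in (c).

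For this problem, $x^*=P_\Omega e$ and
$$\Omega=\{te+y:y\perp e,\ \|y\|\le t=\langle b,y\rangle\}.$$
This set is $\{0\}$ if $\|b\|<1$, and it is the ray through $e+b$ if $\|b\|=1$. Therefore
$$\langle x^*,e\rangle=0\ \text{ if }\|b\|<1,\qquad\langle x^*,e\rangle=\tfrac12\ \text{ if }\|b\|=1.\tag{3.12}$$

Take a method as in (c), and put $b_0=0$. Given $b_{n-1}$, run the method on problem $b_{n-1}$ until it produces its $n$-th output $x_n$. Let $V_n$ be the span of $e$, $b_{n-1}$ and the finitely many points at which $T_1$ has been evaluated. Define $b_n$ as follows.

- If $\langle x_n,e\rangle\ge\frac14$, put $b_n=b_{n-1}$.
- If $\langle x_n,e\rangle<\frac14$, and this happens for the $k$-th time, use Lemma 2.3 to choose $Z_k\in\mathcal Z$ with $\|Z_k\|\le C_0$, $\|Z_ke\|=1$ and $Z_ke\perp V_n$. Put $b_n=b_{n-1}+2^{-k/2}Z_ke$.

After $k$ changes, $\|b_n\|^2=1-2^{-k}$. No change affects an answer that has already been given.

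The sum $Z=\sum_k2^{-k/2}Z_k$ converges in norm, so $Z\in\mathcal Z$. Thus $b=Ze=\lim_nb_n$ defines a problem of the above kind. The vector $b-b_{n-1}$ is orthogonal to every point at which $T_1$ was evaluated before the $n$-th output. Hence the outputs of the method on problem $b$ are exactly $x_1,x_2,\dots$.

If there are finitely many changes, then $\|b\|<1$ and $\langle x_n,e\rangle\ge\frac14$ for all large $n$. If there are infinitely many, then $\|b\|=1$ and $\langle x_n,e\rangle<\frac14$ infinitely often. In both cases (3.12) contradicts $x_n\rightharpoonup x^*$. $\square$

Exponential cost cannot be avoided in the class of statement (b), even for $\mathcal Z=\mathbb RI$.

**Proposition 3.2.** *Let $N\in\mathbb N$, $N\le\dim\mathcal H$, and $\varepsilon=1/(4\sqrt N)$. Consider the pointwise $\mathbb RI$-demimetric mappings $T$ with $Z_x=\pm I$, with $I-T$ demiclosed at zero, and with a unique fixed point, of norm $1$. A deterministic procedure that finds $x$ with $\|x-Tx\|<\varepsilon$ for every such $T$ needs at least $\exp\big(1/(128\varepsilon^2)\big)-1$ evaluations in the worst case.*

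*Proof.* Let $e_1,\dots,e_N$ be orthonormal. If $\|x\|\le\frac34$, choose $k$ with $|\langle x,e_k\rangle|\le3\varepsilon$ and put $r(x)=\varepsilon e_k$. Otherwise put $r(x)=\varepsilon x/\|x\|$. For each of the $2^N$ points $p=N^{-1/2}\sum_k\pm e_k$, let
$$E_p=\{x:\|x\|>\tfrac34,\ \langle p,x\rangle>\tfrac12\|x\|\}.$$
Define $T_px=p$ on $E_p$, and $T_px=x-r(x)$ elsewhere. Outside $E_p$ we have $|\langle x-p,r(x)\rangle|\ge\varepsilon^2=\|r(x)\|^2$. Moreover $Fix(T_p)=\{p\}$, and $x_j-T_px_j\to0$ forces $x_j\to p$. So $T_p$ belongs to the stated class.

By Hoeffding's inequality, a given $x$ lies in $E_p$ for at most a fraction $\exp(-N/8)$ of the points $p$. Answer each question $x$ with $x-r(x)$. As long as the questions and the output number fewer than $\exp(N/8)$, they all avoid some $E_p$. The answers are then those of $T_p$, and the output has residual $\varepsilon$. Since $N/8=1/(128\varepsilon^2)$, the bound follows. $\square$

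## 4. APPLICATIONS

**4.1. Unknown weights and unknown inner products.** Every finite-dimensional space $\mathcal Z$ satisfies condition (a) of Theorem 3.2. This covers complex constants $\zeta$ and separate constants on finitely many blocks of variables. The theorem also settles the following two cases.

**Corollary 4.1.** *Consider problems satisfying (A).*

1. *Let $\mathcal H=L^2(\nu)$ with $\nu$ $\sigma$-finite, and let $\mathcal Z$ consist of the multiplications by functions in $L^\infty(\nu)$. A strongly convergent method for all finite families of $\mathcal Z$-demimetric mappings exists if and only if $\nu$ is purely atomic.*
2. *Let each $T_i$ be generalized demimetric for its own unknown equivalent inner product. A strongly convergent method for all such finite families exists if and only if $\dim\mathcal H<\infty$.*

*Proof.* (1) If $\nu$ is purely atomic, the set in (a) has the form $\{x:|x_k|\le|v_k|\text{ for all }k\}$ in a space $\ell^2$, and it is compact. Otherwise there is an atomless set $A$ of finite positive measure. Multiplying its indicator function by Rademacher functions on $A$ gives an orthogonal sequence of constant positive norm, so (a) fails.

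(2) Write the inner product as $\langle Mx,y\rangle$, where $M$ is self-adjoint and $M\ge cI$ with $c>0$. Then (1.1) holds with $Z=\zeta M/c$. In finite dimensions the space of all operators satisfies (a), so a method exists.

In infinite dimensions that space violates (a). The mapping (3.11) is idempotent, so it is an orthogonal projection for the equivalent inner product $\langle T_1x,T_1y\rangle+\langle R_1x,R_1y\rangle$. The problems used to prove that (c) implies (a) thus belong to the present class, and no method solves all of them. $\square$

**4.2. The triple hierarchical variational inequality problem.** Here the operator of the middle level is observed only after an unknown linear distortion.

**Theorem 4.1.** *Let $\mathcal Z$ satisfy (a), and let $F$ be Lipschitz and strongly monotone. Let $T_1,\dots,T_{m-1}$ be $\mathcal Z$-demimetric, with residuals demiclosed at zero and common fixed point set $C$. Let $A$ be $\kappa$-inverse-strongly monotone with $C\cap A^{-1}(0)\ne\emptyset$, and put $T_m=I-WA$, where $W$ is a bounded invertible operator with $W^{-1}\in\mathcal Z$.*

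*Then the method of Theorem 3.2 converges strongly to the unique point of $VI(VI(C,A),F)$, without knowledge of $W$ or $\kappa$. If $\mathcal Z=\mathbb RI$, so does the algorithm of Theorem 3.1 with the parameters (3.2).*

*Proof.* We have $Fix(T_m)=A^{-1}(0)$. For $p$ in this set,
$$\langle x-p,W^{-1}R_mx\rangle\ge\kappa\|Ax\|^2\ge\kappa\|W\|^{-2}\|R_mx\|^2,$$
so $T_m$ is $\mathcal Z$-demimetric. If $x_n\rightharpoonup x$ and $R_mx_n\to0$, then $Ax_n\to0$ and
$$\kappa\|Ax_n-Ax\|^2\le\langle Ax_n-Ax,x_n-x\rangle\to0,$$
whence $Ax=0$. Thus (A) holds.

If $x\in VI(C,A)$ and $p\in C\cap A^{-1}(0)$, then $\kappa\|Ax\|^2\le\langle Ax,x-p\rangle\le0$. Hence $VI(C,A)=C\cap A^{-1}(0)=\Omega$, and Theorems 3.1 and 3.2 apply. $\square$

With $W=\pm I$, this includes constraints $\nabla\psi(x)=0$, where $\nabla\psi$ is Lipschitz and $\psi$ is convex or concave, but it is not known which.

**4.3. The generalized multiple-set split feasibility problem.** Let $C_i\subset\mathcal H$ and $Q_j\subset\mathcal H_j$ be finitely many closed convex sets in Hilbert spaces, and let $B_j:\mathcal H\to\mathcal H_j$ be bounded linear operators. The algorithm of [8, Theorem 4.4] uses the adjoints $B_j^*$. We allow substitutes for them.

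**Theorem 4.2.** *Let $\mathcal Z$ satisfy (a), let $F$ be Lipschitz and strongly monotone, and assume that $\Omega=\bigcap_iC_i\cap\bigcap_jB_j^{-1}(Q_j)\ne\emptyset$. Let $V_j:\mathcal H_j\to\mathcal H$ be bounded linear operators such that $B_j^*=Z_jV_j$ for some unknown $Z_j\in\mathcal Z$. Then the method of Theorem 3.2, applied to the mappings $P_{C_i}$ and $S_j=I-V_j(I-P_{Q_j})B_j$, converges strongly to the unique point of $VI(\Omega,F)$.*

*Proof.* Put $g(x)=(I-P_{Q_j})B_jx$. If $B_jp\in Q_j$, then
$$\langle x-p,Z_j(x-S_jx)\rangle=\langle B_jx-B_jp,g(x)\rangle\ge\|g(x)\|^2 .$$
Hence $Fix(S_j)=B_j^{-1}(Q_j)$, and $S_j$ satisfies (1.1) with $Z=\|V_j\|^2Z_j$. If $x_n\rightharpoonup x$ and $x_n-S_jx_n\to0$, the same inequality gives $g(x_n)\to0$, and so $B_jx\in Q_j$. Thus (A) holds, and Theorem 3.2 applies. $\square$

In infinite dimensions, some information on the adjoint is necessary. The values of $Bx=\langle e-b,x\rangle$ carry the same information as those of (3.11). Taking $Q=\{0\}$, we see that no deterministic method with access to $B$ only through $x\mapsto Bx$ solves all problems of this form.

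We end by applying the sign test to the mapping used as an example in [8].

**Example 4.1.** Let $Tx=3x-1$ on $\mathbb R$, so that $\zeta=-2$ and $Rx=1-2x$. A feasibility step with the wrong sign multiplies the distance to the fixed point $\frac12$ by $1+2\theta$. With the anchor $u=1$, the test produces $v_2^{+1}=2$ and $v_2^{-1}=0$. From then on $v_j^{+1}\ge2$ and $v_j^{-1}\in[0,1]$, so $G_j^{-1}<G_j^{+1}$. The verdict is therefore correct from the second step onwards.
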